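\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,algorithm}
\usepackage[numbers]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Risk}{\mathfrak{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Instance-optimal differentially private kernel regression\\ without knowing the design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimality of private kernel learning is usually judged in the worst case over a class of covariate distributions. This work asks what can be achieved on each design separately. For any bounded kernel and any specified quadratic loss, we construct one $(\epsilon,\delta)$-differentially private estimator that is nearly minimax over the RKHS ball on every fixed or random design. Its risk is within a factor $O(\log^4n\,\log^2(1/\delta))$ of that of the best private estimator that is told the design. On a fixed design, that competitor has to protect only the responses. The result has no dimension factor and needs no eigenvalue, embedding or leverage condition. For the excess risk, where the loss itself depends on the unknown design, $m$ public unlabeled covariates give the same guarantee up to an additive term $\widetilde O(1/m)$. We show that this term is optimal up to logarithms when $m\ge n\epsilon$ and it exceeds the parametric rate. Without public covariates, a polynomial loss is unavoidable. The results are statistical: the estimator takes exponential time.
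\end{abstract}

\section{Introduction}\label{sec:intro}

Differential privacy (DP) \cite{DMNS} limits how much one record can change the output distribution of an algorithm. Kernel methods have been made private through random Fourier features \cite{CMS}, through Gaussian process noise \cite{HRW}, and through Gaussian process random projections \cite{LPA}. With the last approach, Lee, Park and Ahn obtain the excess risk $n^{-1/(1+\gamma)}+(n\epsilon)^{-2/(2+\gamma)}$ over the unit ball of the reproducing kernel Hilbert space (RKHS). This rate is optimal in the worst case over designs whose eigenvalues decay like $l^{-1/\gamma}$.

The same paper shows that the eigenvalues do not determine the cost of privacy. If the covariate distribution is known and has an embedding property of order $\beta<1$, the second term improves to $(n\epsilon)^{-2/(1+\gamma+\beta)}$. The estimator behind this improvement uses the eigenfunctions of the design, and the authors ask whether such rates are attainable in general. Behind their question lies one that refers to no class of rates. \emph{Can a learner that does not know the design, and must protect it, perform on every design as well as the best private learner that knows it?}

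We show that the answer is yes whenever the loss is specified. Let $G$ be a compact linear operator on the RKHS, and let the loss be $\|\hat t-Gf\|^2$. This covers a value $f(x_0)$, a regression coefficient, predictions at given points, and the $L^2(Q)$ error for a given $Q$. Let $\Risk(\bP,G)$ be the private minimax risk when the design $\bP$ is known. We construct a private estimator $\hat t$, with no knowledge of $\bP$, such that
\[
\sup_{\|f\|_{\Hk}\le1}\E\|\hat t-Gf\|^2\le C\log^4n\,\log^2(1/\delta)\;\Risk(\bP,G)\qquad\text{for every design }\bP .
\]
The constant $C$ is universal. In particular, on every fixed design, protecting whole records costs only logarithmic factors more than protecting the responses. This holds even when the design is too complex to be learned privately. For the excess risk the loss is not specified in advance, and the answer is no. It becomes yes once the learner has about $1/\Risk$ public unlabeled covariates.

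The construction has three ingredients.
\begin{enumerate}
\item One linear functional is estimated with clipped balancing weights. Deleting records is equivalent to shifting the functional within the convex hull of the covariates. A Gaussian comparison then controls all deletions at once, and this yields a statistic with small global sensitivity.
\item These scalar statistics are averaged over Gaussian random projections. This gives a vector statistic with the same sensitivity in the Euclidean norm.
\item The covariance of the projections solves a log-determinant program. The solution is stable on every dataset, so it can be released. It is nearly optimal for half of the directions of the loss, and we recurse on the other half.
\end{enumerate}

Section~\ref{sec:problem} sets up the model and the benchmark. Section~\ref{sec:alg} gives the algorithm and its privacy guarantee. Section~\ref{sec:risk} gives the upper and lower bounds and the main result, Theorem~\ref{thm:main}. Section~\ref{sec:excess} treats the excess risk, and Section~\ref{sec:disc} discusses limitations. The proofs are in the Appendix.

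\subsection{Notation}
We write $\Hk$ for the separable RKHS of a measurable kernel $k$, and $\Ball$ for its unit ball. A covariate $x$ is identified with $k(x,\cdot)$, so that $f(x)=\ip{x}{f}$. The operator $w\otimes x$ sends $f$ to $\ip{x}{f}w$. The operator, Hilbert--Schmidt and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The constants $C$, $c$ and those hidden by $\lesssim$ are universal, and $\widetilde O$ hides logarithmic factors. We write $\E_v$ for the integral over $v\sim\mathcal N(0,I_q)$. For a function $h$ with values in a Hilbert space, Bessel's inequality reads
\begin{equation}\label{eq:bessel}
\big\|\E_v[v\otimes h(v)]\big\|_F^2\le\E_v\|h(v)\|^2 .
\end{equation}

\subsection{Related works}
The closest result is that of Chen, Li, Rakhlin and Simchi-Levi \cite{CLRS}. They study private linear regression in $\R^d$ with an arbitrary unknown design and an arbitrary quadratic loss, and show that $L_1$ analogues of the covariance govern the risk. Their bounds match up to factors polynomial in $d$, and their dimension-free bounds are worst-case over designs. Theorem~\ref{thm:main} is both design-specific and dimension-free. Brown et al.\ \cite{ISSP} add noise shaped by the design when all leverages and residuals are small. Other recent work concerns high-dimensional linear regression \cite{BLSM}, Gaussian process posterior sampling \cite{Mac}, and label privacy in nonparametric classes \cite{Zhao}. Public unlabeled data in private classification are studied in \cite{ABM}.

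Several of our tools come from earlier work. Box-constrained balancing weights appear in kernel mean matching \cite{KMM}, and the near-optimality of linear estimators of functionals is classical \cite{Donoho}. Converting stability under deletions into privacy is the subject of \cite{RS,CD,LRSS}. Extending a Euclidean-valued map through its Gaussian projections goes back to \cite{JL,MP}. Releasing a stable covariance by sampling from it is due to \cite{AKTVZ}. Volume optimization followed by recursive halving was used for linear queries in \cite{HT,NTZ}. Our lower bound combines the score attack \cite{CWZ} with the van Trees argument \cite{GL}, and parallels the optimality of factorization mechanisms \cite{ENU,NT}. The main contribution here is to attain that bound without knowing the design.

\section{Problem formulation}\label{sec:problem}

\subsection{Kernel method}
A \emph{design} is a sequence $\bP=(P_1,\dots,P_n)$ of covariate distributions. Point masses give a fixed design. Taking $P_i=P$ gives the usual random design, which we denote by $P$.

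\begin{assumption}\label{ass:model}
The kernel satisfies $k(x,x)\le1$. The records $(x_i,y_i)$ are independent, with $x_i\sim P_i$ and $|y_i|\le2$. For some $f\in\Ball$, $\E[y_i\mid x_i]=f(x_i)$ for all $i$.
\end{assumption}

This is our only assumption on the data. We write $\xi_i=y_i-f(x_i)$. The symbol $\sup_f$ denotes the supremum over all $f$ and all response distributions that it allows.

A \emph{loss operator} is a nonzero compact linear map $G$ from $\Hk$ to a Hilbert space. For a distribution $Q$, let $\iota_Q$ be the inclusion of $\Hk$ in $L^2(Q)$. Under the random design $P$, the loss given by $\iota_P$ is the excess risk for squared error.

\subsection{Privacy}
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal M(D)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(D')\in E)+\delta$ for every event $E$ and all datasets $D,D'$ that differ in one record. Throughout,
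\[
n\ge3,\qquad 0<\epsilon\le1,\qquad 0<\delta\le\epsilon/n .
\]
We use two standard facts. Privacy parameters add under adaptive composition. A statistic with Euclidean sensitivity $s$ becomes $(\epsilon,\delta)$-DP after adding isotropic Gaussian noise with standard deviation at least $s(1+\sqrt{2\log(1/\delta)})/\epsilon$ \cite{NTZ}.

\begin{definition}[Known-design minimax risk]\label{def:risk}
Let
\[
\Risk(\bP,G)\coloneqq\inf_{\hat t}\,\sup_f\,\E\|\hat t-Gf\|^2 .
\]
The mechanism $\hat t$ may depend on $\bP$. It needs to be $(\epsilon,\delta)$-DP only on $\prod_i(\mathcal X_i\times[-2,2])$, for some sets $\mathcal X_i$ with $P_i(\mathcal X_i)=1$.
\end{definition}

For a fixed design, this is the minimax risk under label privacy. Our own estimator will be private on all datasets, with no restriction on the covariates.

\section{A design-adaptive DP algorithm based on random projection}\label{sec:alg}

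Put $\ell=\lfloor\log_2(n+1)\rfloor+1$, $\epsilon_0=\epsilon/(3\ell)$, $\delta_0=\delta/(3\ell)$ and $\Lambda=\log(1/\delta_0)$. Then $\log n\le\Lambda\lesssim\log(1/\delta)$. The algorithm has at most $\ell$ rounds. A round that handles $q$ functionals uses the parameters
\[
\tau=\frac{c_0\epsilon_0}{\Lambda\sqrt q},\qquad \Delta=C_0\tau\sqrt\Lambda,\qquad N=\lceil C_0q\Lambda\rceil .
\]
Here $C_0\ge1$ is a large universal constant, and $c_0\le1/(12C_0)$ is a small one chosen after it.

\subsection{One functional}
To estimate $\ip{a}{f}$ from the records in $S\subseteq[n]$, consider
\begin{equation}\label{eq:Phi}
\Phi_S(a)=\min_{|\psi_i|\le\tau}\Big\{\frac12\Big\|a-\sum_{i\in S}\psi_ix_i\Big\|^2+\frac q2\sum_{i\in S}\psi_i^2\Big\}.
\end{equation}
Let $\psi^S(a)$ be the minimizer. Define the residual $b_S(a)=a-\sum_{i\in S}\psi^S_i(a)x_i$ and the estimate $T_S(a)=\sum_{i\in S}\psi^S_i(a)y_i$. We drop the index $S$ when $S=[n]$.

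One response changes $T(a)$ by at most $4\tau$. One covariate, however, changes all the weights. We therefore replace $T(a)$ by
\begin{equation}\label{eq:ext}
\widetilde T_S(a)=\min_{S'\subseteq S}\ \max_{S''\subseteq S'}\big\{T_{S''}(a)+\Delta|S\setminus S'|-\Delta|S'\setminus S''|\big\}.
\end{equation}

\begin{lemma}\label{lem:scalar}
Fix $a\in\Hk$.
\begin{enumerate}
\item[(i)] On every dataset $|\widetilde T(a)|\le n\Delta$, and replacing one record changes $\widetilde T(a)$ by at most $2\Delta$.
\item[(ii)] Under Assumption~\ref{ass:model}, given any covariates, $\widetilde T(a)=T(a)$ with probability at least $1-n^{-2}$.
\end{enumerate}
\end{lemma}

\subsection{The covariance of the random projection}
Let $G:\Hk\to\R^q$ be onto. We will apply $\widetilde T$ to the random functional $G^*W^\top v$. A larger $W$ gives more signal but makes the functional harder to balance. We choose an invertible $q\times q$ matrix $W$ that minimizes
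\begin{equation}\label{eq:logdet}
\E_v\,\Phi(G^*W^\top v)-\log|\det W|,
\end{equation}
and set $J(G)=W^\top W$. This matrix depends on the data only through the covariates.

Call a positive definite statistic $J$ \emph{$\eta$-stable} if $\|J(D)^{-1/2}J(D')J(D)^{-1/2}-I\|_F\le\eta$ for all neighboring $D,D'$. Let $\mathsf S_N(J)$ be the second-moment matrix of $N$ independent draws from $\mathcal N(0,J)$.

\begin{lemma}\label{lem:stable}
The matrix $J(G)$ exists, is unique, and is $6\tau$-stable.
\end{lemma}

\begin{lemma}[Gaussian sampling, after \cite{AKTVZ}]\label{lem:sample}
If $J$ is $6\tau$-stable, then $\mathsf S_N(J)$ is $(\epsilon_0,\delta_0)$-DP. Moreover $J/2\preceq\mathsf S_N(J)\preceq2J$ with probability at least $1-n^{-2}$.
\end{lemma}

\subsection{The algorithm and its privacy analysis}

Algorithm~\ref{alg:main} takes a loss operator of rank at most $n+1$. We will see that truncating to this rank costs only a constant factor. In each round, Step 1 chooses the projection, Step 2 measures the bias, and Step 3 estimates the remaining functionals. Step 4 keeps the more accurate half.

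\begin{algorithm}[h]
\caption{Design-adaptive DP kernel regression}\label{alg:main}
\textbf{Input:} data $\{(x_i,y_i)\}_{i=1}^n$, an onto map $G:\Hk\to\R^M$ with $M\le n+1$, and $\epsilon,\delta$.

Set $U=I_M$ and $\hat t=0$. While $U$ has $q\ge1$ columns:
\begin{enumerate}
\item Release $\widehat J=\mathsf S_N(J(U^\top G))$. Put $\widetilde W=(\widehat J/2)^{1/2}$ and $A=\widetilde WU^\top G$.
\item Put $B=\E_v[v\otimes b(A^*v)]$ and $\Xi=I+BB^*$. Release $\widehat\Xi=\mathsf S_N(\Xi)$.
\item Release $\hat s=\E_v[v\,\widetilde T(A^*v)]+Z$, where $Z\sim\mathcal N(0,I_q/q)$.
\item Let $(V,V_\perp)$ be an orthonormal eigenbasis of $\Omega=\widetilde W^{-1}\widehat\Xi\widetilde W^{-1}$, where $V$ belongs to the $\lceil q/2\rceil$ smallest eigenvalues. Add $UVV^\top\widetilde W^{-1}\hat s$ to $\hat t$, and replace $U$ by $UV_\perp$.
\end{enumerate}
\textbf{Return} the Euclidean projection of $\hat t$ onto $G(\Ball)$.
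\end{algorithm}

\begin{theorem}\label{thm:priv}
Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-DP.
\end{theorem}

\section{Risk analysis for an arbitrary design}\label{sec:risk}

For an onto map $G:\Hk\to\R^M$ with $M\le n+1$, define
\begin{equation}\label{eq:rho}
\rho(x_{1:n},G)=\inf\Big\{\Big\|G-\sum_iw_i\otimes x_i\Big\|^2+\sum_i\|w_i\|^2+\tr\Gamma\ :\ w_iw_i^\top\preceq\epsilon^2\Gamma\ \text{ for all } i\Big\}.
\end{equation}
Up to constants and a factor $\log(1/\delta)$, the three terms are the squared bias, the variance and the privacy noise of the label-private estimator that adds Gaussian noise of shape $\Gamma$ to $\sum_iw_iy_i$. Algorithm~\ref{alg:main} competes with all such estimators.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:model}, the output of Algorithm~\ref{alg:main} satisfies, for all covariates,
\[
\E\big[\|\hat t-Gf\|^2\mid x_{1:n}\big]\le C\log^4n\,\log^2(1/\delta)\;\rho(x_{1:n},G).
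\]
\end{theorem}

Conversely, no private estimator does substantially better than $\rho$, even if it knows the design.

\begin{theorem}\label{thm:lower}
For every design $\bP$ there are functions $w_i$ and a matrix $\Gamma$, with $w_i(x_i)w_i(x_i)^\top\preceq\epsilon^2\Gamma$ almost surely, such that
\[
\Big\|G-\sum_i\E[w_i(x_i)\otimes x_i]\Big\|^2+\sum_i\E\|w_i(x_i)\|^2+\tr\Gamma\le C\,\Risk(\bP,G).
\]
Consequently, $\E\,\rho(x_{1:n},G)\lesssim\Risk(\bP,G)$.
\end{theorem}

For a general loss operator $G$, let $G_0$ be its truncation to the $n+1$ largest singular values, viewed as a map onto its range. The two bounds give the main result.

\begin{theorem}\label{thm:main}
Let $k$ be any kernel with $k(x,x)\le1$ and let $G$ be any loss operator. Algorithm~\ref{alg:main}, applied to $G_0$, is $(\epsilon,\delta)$-DP and satisfies
\[
\sup_f\E\|\hat t-Gf\|^2\le C\log^4n\,\log^2(1/\delta)\;\Risk(\bP,G)
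\]
simultaneously for all designs $\bP$.
\end{theorem}

The next consequence shows that the algorithm benefits from structure that is never supplied to it.

\begin{corollary}\label{cor}
Let the design be $P$, and let $G$ be a given functional. Suppose that $Gf=\E_P[\alpha(X)f(X)]$ for all $f\in\Hk$, for some unknown function $\alpha$. Then
\[
\sup_f\E(\hat t-Gf)^2=\widetilde O\Big(\frac{\E\,\alpha(X)^2}{n}+\frac{\E\max_i\alpha(x_i)^2}{(n\epsilon)^2}\Big).
\]
\end{corollary}

To see this, take $w_i=\alpha(x_i)/n$ and $\Gamma=\max_iw_i^2/\epsilon^2$ in \eqref{eq:rho}. For example, the mean of $f$ under a given population $Q$ is estimated at the parametric rate, up to logarithms, whenever $dQ/dP$ is bounded. The density ratio need not be smooth.

As a second example, take the linear kernel on $\R^d$ and $X=H\zeta/\sqrt d$. Here $\zeta$ is uniform on $\{\pm1\}^d$, and $H$ is unknown with singular values in $[1/2,1]$. For the first coefficient, $\alpha(X)=\sqrt d\ip{H^{-1}e_1}{\zeta}$, and the risk is $\widetilde O(d/n+d/(n\epsilon)^2)$. Thus $\widetilde O(d+\sqrt d/\epsilon)$ records give constant accuracy. By \eqref{eq:cube} below, the whole coefficient vector requires $n\gtrsim d^{3/2}/\epsilon$ even when $H=I$ is known.

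\section{Excess risk and public covariates}\label{sec:excess}

The operator $\iota_P$ is unknown when $P$ is unknown. Suppose that an independent public sample $u_1,\dots,u_m$ from a test distribution $Q$ is available. Apply Theorem~\ref{thm:main} to $G_uf=m^{-1/2}(f(u_1),\dots,f(u_m))$, and let $\hat f$ be the function of least norm with $G_u\hat f=\hat t$. It lies in $\Ball$ and is a kernel expansion over the public points.

\begin{theorem}\label{thm:public}
For every design $\bP$ and every test distribution $Q$, neither of which is known to the algorithm,
\[
\sup_f\E\|\hat f-f\|_{L^2(Q)}^2\le C\log^4n\,\log^2(1/\delta)\Big(\Risk(\bP,\iota_Q)+\frac{\log(2m)}{m}\Big).
\]
\end{theorem}

Taking $Q=P$ shows that $\widetilde O(1/\Risk(P,\iota_P))$ public covariates replace knowledge of $P$. Their only role is to specify the loss. The next theorem shows that they cannot be dispensed with.

\begin{theorem}\label{thm:imposs}
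Put $\nu=m+n\epsilon$ and $r_0=\max\{n^{-1},(n\epsilon)^{-2}\}$. Let $d$ be an integer, larger than a universal constant, with $d^4\nu r_0\le1$. For the linear kernel on the unit ball of $\R^d$, there is a finite family of designs such that:
\begin{enumerate}
\item[(i)] every member $P$ has $\Risk(P,\iota_P)\le C/(d^2\nu)$;
\item[(ii)] every $(\epsilon,\delta)$-DP learner with $m\ge0$ public covariates from $P$, whatever the form of its output $h$, has $\sup_f\E\|h-f\|^2_{L^2(P)}\ge c/(d\nu)$ for some member $P$.
\end{enumerate}
\end{theorem}

Suppose a learner guarantees an excess risk of at most $K\,\Risk(P,\iota_P)+r$ for all $P$, where $K\ge1$. Choosing $d$ to be a large multiple of $K$ gives $r\gtrsim1/(K\nu)$ whenever $K^4\nu r_0\le c$. So for $m\ge n\epsilon$, the remainder in Theorem~\ref{thm:public} is optimal up to logarithms until it reaches the parametric rate $r_0$. For $m=0$ and $\epsilon=n^{-1/2}$, every learner misses the known-design risk by a factor $\gtrsim n^{1/8}$ on some design.

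\section{Discussion}\label{sec:disc}

Knowledge of the design plays two roles in private kernel regression. It tells the learner how to weight the records and shape the noise, and it tells the learner where predictions will be needed. Theorem~\ref{thm:main} shows that the first role is worth only logarithmic factors, for every kernel and design. Theorems~\ref{thm:public} and~\ref{thm:imposs} show that the second can be worth a polynomial factor, and that a public unlabeled sample supplies it.

The results have three limitations. First, \eqref{eq:ext} ranges over all subsets of the data, and we do not know whether a polynomial-time estimator can satisfy Theorem~\ref{thm:main}. Second, we treat the RKHS ball with bounded responses, and do not adapt to a stronger source condition or to small noise. Third, for $m<n\epsilon$ the remainders in Theorems~\ref{thm:public} and~\ref{thm:imposs} do not match. It is open whether the excess risk $\widetilde O(\Risk(P,\iota_P)+1/(n\epsilon))$ is attainable with no public data.

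\appendix
\section{Proofs of lemmas and theorems}

\subsection{Properties of the balancing weights}
Let $\chi(u)$ be $u/q$ clipped to $[-\tau,\tau]$. By the optimality conditions of \eqref{eq:Phi}, $b_S(a)$ is the unique solution $b$ of
\begin{equation}\label{eq:fixed}
b+\sum_{i\in S}\chi(\ip{b}{x_i})\,x_i=a,
\end{equation}
and $\psi^S_i(a)=\chi(\ip{b}{x_i})$. The function $\Phi_S$ is a Moreau envelope. It is therefore convex and differentiable, with gradient $b_S$.

We have $(u-u')(\chi(u)-\chi(u'))\ge q(\chi(u)-\chi(u'))^2$. Subtracting two instances of \eqref{eq:fixed} and pairing with $b(a)-b(a')$ gives
\begin{equation}\label{eq:mono}
\|b(a)-b(a')\|^2+q\|\psi(a)-\psi(a')\|^2\le\ip{a-a'}{b(a)-b(a')}.
\end{equation}
Hence the maps $a\mapsto b(a)$, $a\mapsto a-b(a)$ and $a\mapsto\psi(a)$ are $1$-Lipschitz.

Changing the data is equivalent to shifting $a$. Indeed, adding the missing terms to both sides of \eqref{eq:fixed} gives
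\begin{equation}\label{eq:delete}
b_S(a)=b(a+e),\qquad e=\sum_{i\notin S}\chi(\ip{b_S(a)}{x_i})\,x_i .
\end{equation}
In the same way, if $b'$ is computed from a neighboring dataset, then
\begin{equation}\label{eq:replace}
b'(a)=b(a+e)\quad\text{for some $e=e(a)$ with }\|e\|\le2\tau .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:scalar}}
\emph{Part (i).} Suppress $a$ and put $Y_S=\max_{S'\subseteq S}\{T_{S'}-\Delta|S\setminus S'|\}$, so that $\widetilde T_S=\min_{S'\subseteq S}\{Y_{S'}+\Delta|S\setminus S'|\}$. For $i\in S$, restricting to subsets that omit $i$ gives
\[
Y_S\ge Y_{S\setminus i}-\Delta,\qquad \widetilde T_S\le\widetilde T_{S\setminus i}+\Delta .
\]
Let $S'$ attain the minimum for $S$. If $i\notin S'$, then $\widetilde T_S\ge\widetilde T_{S\setminus i}+\Delta$. If $i\in S'$, then
\[
\widetilde T_S\ge Y_{S'\setminus i}-\Delta+\Delta|S\setminus S'|\ge\widetilde T_{S\setminus i}-\Delta .
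\]
So $|\widetilde T_S-\widetilde T_{S\setminus i}|\le\Delta$. Since $\widetilde T_\emptyset=0$ and $\widetilde T_{[n]\setminus i}$ does not involve record $i$, both claims follow.

\emph{Part (ii).} It suffices to show that, with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:star}
|T_S(a)-T(a)|\le\Delta\,(n-|S|)\qquad\text{for all }S .
\end{equation}
Indeed, \eqref{eq:star} gives $Y_{[n]}=T$, and also $Y_{S'}+\Delta(n-|S'|)\ge T_{S'}+\Delta(n-|S'|)\ge T$ for every $S'$. Hence $\widetilde T=T$.

Fix $K\in[n]$ and let $\mathcal C=K\tau\,\mathrm{conv}\{\pm x_1,\dots,\pm x_n\}$. If $|S|=n-K$, the shift $e$ in \eqref{eq:delete} lies in $\mathcal C$, and $\psi^S_i(a)=\psi_i(a+e)$ for $i\in S$. Writing $\phi(e)=\psi(a+e)-\psi(a)$, we have
\[
T_S(a)-T(a)=-\sum_{i\notin S}\psi_i(a+e)y_i+\Big\langle\sum_{i=1}^n\phi_i(e)x_i,\,f\Big\rangle+\ip{\phi(e)}{\xi}.
\]
The first term is at most $2K\tau$ in absolute value. The second is at most $\|e\|\le K\tau$, because $a\mapsto a-b(a)$ is $1$-Lipschitz. The third is at most $Z_K\coloneqq\sup_{e\in\mathcal C}|\ip{\phi(e)}{\xi}|$.

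The map $\phi$ does not depend on the responses, is $1$-Lipschitz, and vanishes at $0$. The $\xi_i$ are independent, centered and bounded by $3$. Let $g$ be a standard Gaussian vector in $\R^n$, and $g'$ one in the span of the covariates. Then
\[
\E Z_K\lesssim\E\sup_{e\in\mathcal C}|\ip{\phi(e)}{g}|\le2\,\E\sup_{e\in\mathcal C}\ip{\phi(e)}{g}\le2\,\E\sup_{e\in\mathcal C}\ip{e}{g'}\le2K\tau\sqrt{2\log(2n)} .
\]
The first step uses symmetrization, the contraction principle, and the comparison of Rademacher with Gaussian averages. The third is the Sudakov--Fernique inequality: a centered Gaussian process with smaller increment variances has a smaller expected supremum. See \cite{Ver} for these facts.

As a function of $\xi$, $Z_K$ is convex and $K\tau$-Lipschitz, and each $\xi_i$ lies in an interval of length $4$. Convex concentration \cite[Theorem 6.10]{BLM} gives $\mathbb P(Z_K>\E Z_K+4K\tau t)\le e^{-t^2/2}$. Take $t=\sqrt{6\log n}$ and a union bound over $K$. This proves \eqref{eq:star} when $C_0$ is large. \qed

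\subsection{Proof of Lemma~\ref{lem:stable}}
Dropping the box constraint in \eqref{eq:Phi} shows that $\Phi(a)\ge\|a\|^2/(2(n+1))$. Since $G$ is onto, the objective \eqref{eq:logdet} tends to infinity as $W$ becomes large or singular. So a minimizer exists. If $W$ is a minimizer, so is $OW$ for every orthogonal $O$. Differentiating in the direction of a matrix $H$ gives
\begin{equation}\label{eq:kkt}
\E_v\ip{b(G^*W^\top v)}{G^*H^\top v}=\tr(HW^{-1})\qquad\text{for all }H\in\R^{q\times q}.
\end{equation}

Let $W$ and $W'$ be minimizers for neighboring datasets. By the polar decomposition, we may rotate $W'$ so that $W'W^{-1}$ is symmetric and positive definite. Let $\lambda_j$ be its eigenvalues. Put $a=G^*W^\top v$, $a'=G^*W'^\top v$ and $r=b(a)-b'(a')$. By \eqref{eq:replace} and \eqref{eq:mono}, $\|r\|^2\le\ip{a-a'-e}{r}$ with $\|e\|\le2\tau$. Therefore
\[
\ip{a-a'}{r}\ge\|r\|^2-2\tau\|r\|\ge-\tau^2 .
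\]
By \eqref{eq:kkt} for both datasets, the mean of the left side is
\[
\tr\big((W-W')(W^{-1}-W'^{-1})\big)=\sum_j(2-\lambda_j-\lambda_j^{-1}).
\]
Thus $\sum_j(\lambda_j-1)^2/\lambda_j\le\tau^2$, and in particular $\lambda_j\le2$. The eigenvalues of $J^{-1/2}J'J^{-1/2}$ are the $\lambda_j^2$, and
\[
\sum_j(\lambda_j^2-1)^2\le18\sum_j(\lambda_j-1)^2/\lambda_j\le(6\tau)^2 .
\]
For equal datasets the same argument applies with $e=0$. It gives $\lambda_j=1$, so $J$ is unique. \qed

\subsection{Proof of Lemma~\ref{lem:sample}}
Put $\eta=6\tau\le1/2$. Let $1+\kappa_j$ be the eigenvalues of $J'^{-1/2}JJ'^{-1/2}$, so that $\sum_j\kappa_j^2\le\eta^2$. Under $J$, the log-likelihood ratio of the $N$ draws is distributed as
\[
\frac12\sum_{l\le N}\sum_{j\le q}\kappa_j(g_{lj}^2-1)+\frac N2\sum_{j\le q}\big(\kappa_j-\log(1+\kappa_j)\big),
\]
with independent standard Gaussians $g_{lj}$. The second term is at most $N\eta^2/2$. By the Bernstein inequality for Gaussian quadratic forms \cite[Example 2.12]{BLM}, the first exceeds $\eta\sqrt{N\Lambda}+\eta\Lambda$ with probability at most $e^{-\Lambda}=\delta_0$. These bounds sum to at most $\epsilon_0$ when $c_0$ is small, which proves privacy.

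The singular values of an $N\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ \cite{Ver}. Taking $t=\sqrt{6\log n}$ gives the second claim when $C_0$ is large. \qed

\subsection{Proof of Theorem~\ref{thm:priv}}
Each round replaces $q$ by $\lfloor q/2\rfloor$, so there are at most $3\ell$ releases. We show that each is $(\epsilon_0,\delta_0)$-DP given the earlier ones.

Step 1 is covered by Lemmas~\ref{lem:stable} and~\ref{lem:sample}.

For Step 2, put $E=B'-B$. By \eqref{eq:replace}, \eqref{eq:mono} and \eqref{eq:bessel}, $\|E\|_F\le2\tau$. We have $\Xi'-\Xi=BE^*+EB^*+EE^*$, $\|\Xi^{-1/2}\|\le1$ and $\|\Xi^{-1/2}B\|\le1$. So $\Xi$ is stable with parameter $4\tau+4\tau^2\le6\tau$, and Lemma~\ref{lem:sample} applies.

For Step 3, Lemma~\ref{lem:scalar}(i) and \eqref{eq:bessel} bound the Euclidean sensitivity by $2\Delta$. The noise suffices because $2\Delta(1+\sqrt{2\Lambda})/\epsilon_0\le5C_0c_0/\sqrt q\le1/\sqrt q$.

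Everything else is post-processing. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
For every feasible point of \eqref{eq:rho}, $\|G\|\le\|G-\sum_iw_i\otimes x_i\|+\sum_i\|w_i\|$. By Cauchy--Schwarz,
\begin{equation}\label{eq:floor}
\|G\|^2\le(n+1)\,\rho(x_{1:n},G).
\end{equation}
Also $\rho(x_{1:n},U^\top G)\le\rho(x_{1:n},G)$ whenever $U$ has orthonormal columns, as one sees by using $U^\top w_i$ and $U^\top\Gamma U$. Put $\Theta=\ell\Lambda\sqrt{\log n}$.

\begin{lemma}\label{lem:half}
Let $G:\Hk\to\R^q$ be onto and let $W$ minimize \eqref{eq:logdet}. Then $\E_v\Phi(G^*W^\top v)\le q/2$. Moreover, fewer than $q/4$ singular values of $W^{-1}$ exceed $C\Theta\sqrt{\rho(x_{1:n},G)}$.
\end{lemma}

\begin{proof}
Write $b=b(G^*W^\top v)$ and $u_i=\ip{b}{x_i}$. Taking $H=W$ in \eqref{eq:kkt} and using \eqref{eq:fixed},
\begin{equation}\label{eq:budget}
\E_v\|b\|^2+\sum_i\E_v[u_i\chi(u_i)]=q .
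\end{equation}
Since $u\chi(u)\ge q\chi(u)^2$, the first claim follows, and $\sum_i\E_v\chi(u_i)^2\le1$. Put $r_i=u_i-q\chi(u_i)$. Then $|r_i|\le\|b\|$ and $|r_i|\le u_i\chi(u_i)/\tau$, so $\sum_i\E_v|r_i|\le q/\tau$.

Take a feasible point $(w,\Gamma)$ of \eqref{eq:rho} with value $\rho\le2\rho(x_{1:n},G)$, and put $E=G-\sum_iw_i\otimes x_i$. Let $\Pi$ project onto the eigenvectors of $\Gamma$ with eigenvalue at most $8\rho/q$. Then $I-\Pi$ has rank less than $q/8$, and
\[
\|\Pi w_i\|\le s\coloneqq\epsilon\sqrt{8\rho/q}.
\]
Choose an orthogonal $O$ with $\tr(O\Pi W^{-1})=\|\Pi W^{-1}\|_*$, and put $\zeta_i=\ip{v}{O\Pi w_i}$. Equation \eqref{eq:kkt} with $H=O\Pi$ becomes
\[
\|\Pi W^{-1}\|_*=\E_v\ip{b}{E^*\Pi O^\top v}+q\sum_i\E_v[\chi(u_i)\zeta_i]+\sum_i\E_v[r_i\zeta_i].
\]
By \eqref{eq:budget} and Cauchy--Schwarz, each of the first two terms is at most $q\sqrt\rho$.

Each $\zeta_i$ is a centered Gaussian with variance at most $s^2$. With $t=\sqrt{8\log n}$, this gives $(\E_v[\zeta_i^2\mathbf 1\{|\zeta_i|>ts\}])^{1/2}\le2se^{-t^2/8}=2s/n$. Splitting on the event $|\zeta_i|\le ts$ bounds the third term by
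\[
\frac{tsq}{\tau}+2s\sqrt q\lesssim\Theta q\sqrt\rho .
\]
Hence $\|\Pi W^{-1}\|_*\le C'\Theta q\sqrt\rho$, and fewer than $q/8$ singular values of $\Pi W^{-1}$ exceed $8C'\Theta\sqrt\rho$. The lemma follows because $W^{-1}-\Pi W^{-1}$ has rank less than $q/8$.
\end{proof}

Now fix the covariates and write $\rho=\rho(x_{1:n},G)$. Condition on the releases of Steps 1 and 2 in all rounds. They do not involve the responses or the noise of Step 3, and they determine every $U$, $A$ and $V$. Suppose that they all satisfy the two-sided bound of Lemma~\ref{lem:sample}, and consider one round.

We have $J/4\preceq\widetilde W^2\preceq J$. So $\mathcal N(0,J)$ is the law of $\widetilde Wv$ plus an independent centered Gaussian. By Jensen's inequality and Lemma~\ref{lem:half}, $\E_v\Phi(A^*v)\le q/2$. With $\bar\psi_i=\E_v[v\,\psi_i(A^*v)]$, inequality \eqref{eq:bessel} then gives
\[
\|B\|_F^2\le q,\qquad\sum_i\|\bar\psi_i\|^2\le1 .
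\]
Since $T(a)=\ip{a-b(a)}{f}+\sum_i\psi_i(a)\xi_i$,
\[
\hat s-Af=-Bf+\sum_i\bar\psi_i\xi_i+\E_v\big[v\,(\widetilde T-T)(A^*v)\big]+Z .
\]
The first term satisfies $\|\Xi^{-1/2}Bf\|\le1$. The second has mean square at most $4$, and the fourth has mean square $1$. By \eqref{eq:bessel}, Fubini's theorem and Lemma~\ref{lem:scalar}, the third has mean square at most $n^{-2}(n\Delta+2n\tau)^2\le9$. As $\widehat\Xi\succeq\Xi/2\succeq I/2$,
\[
\E\big\|\Omega^{-1/2}(\widetilde W^{-1}\hat s-U^\top Gf)\big\|^2=\E\big\|\widehat\Xi^{-1/2}(\hat s-Af)\big\|^2\lesssim1 .
\]

Because $\|B\|_F^2\le q$ and $\widehat\Xi\preceq2\Xi$, fewer than $q/4$ eigenvalues of $\widehat\Xi$ exceed $10$. By Lemma~\ref{lem:half}, fewer than $q/4$ singular values of $\widetilde W^{-1}$ exceed $2C\Theta\sqrt\rho$. Apply the inequality $\sigma_{i+j+1}(XY)\le\sigma_{i+1}(X)\sigma_{j+1}(Y)$ to the product $\widetilde W^{-1}\widehat\Xi^{1/2}$. It shows that fewer than $q/2$ eigenvalues of $\Omega$ exceed $40C^2\Theta^2\rho$. Hence
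\[
\E\big\|V^\top(\widetilde W^{-1}\hat s-U^\top Gf)\big\|^2\lesssim\Theta^2\rho .
\]
The columns of the matrices $UV$ from all rounds form an orthonormal basis of $\R^M$. The total mean squared error is therefore $O(\ell\Theta^2\rho)$, and the final projection does not increase it.

Some bound of Lemma~\ref{lem:sample} fails with probability at most $2\ell/n^2$. The squared error is always at most $4\|G\|^2$, so by \eqref{eq:floor} this event contributes $O(\rho)$. Finally, $\ell\Theta^2\lesssim\log^4n\,\log^2(1/\delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Fix $R>\Risk(\bP,G)$ and a mechanism $\hat t$ as in Definition~\ref{def:risk} with worst-case risk at most $R$. After projecting onto $G(\Ball)$, its error $\mathbf e=\hat t-Gf$ satisfies $\|\mathbf e\|\le2\|G\|$.

Put $\kappa=\delta\|G\|/\epsilon$. Let $\mathcal K$ be the convex set of tuples $(w_1,\dots,w_n,\Gamma)$ such that
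\[
w_i(x_i)w_i(x_i)^\top\preceq\epsilon^2\Gamma\ \text{ a.s.},\qquad\sum_i\E\|w_i(x_i)\|^2\le R,\qquad\tr\Gamma\le18(R+M\kappa^2).
\]
Write $E_w=G-\sum_i\E[w_i(x_i)\otimes x_i]$. We claim that for every $H:\Hk\to\R^M$ with $\|H\|_*=1$, some element of $\mathcal K$ satisfies $\tr(E_wH^*)\le\pi\sqrt R$.

Take the singular value decomposition $H=\sum_j\sigma_jz_j\otimes g_j$. Draw $f=\sum_j\sqrt{\sigma_j}\vartheta_jg_j$, where the $\vartheta_j$ are independent with density $p(\vartheta)=\cos^2(\pi\vartheta/2)$ on $[-1,1]$. Then $f\in\Ball$. The scores $\eta_j=p'(\vartheta_j)/p(\vartheta_j)$ are centered with variance $\pi^2$.

Let $y_i=\pm2$ with probabilities $1/2\pm f(x_i)/4$. The score of $y_i$ with respect to its mean is $s_i=(y_i-f(x_i))/(4-f(x_i)^2)$. Given $f$ and the covariates, the $s_i$ are independent and centered, with variance at most $1/3$. Define
\[
w_i(x)=\E[\mathbf e\,s_i\mid x_i=x],\qquad\Gamma=18\big(\E[\mathbf e\mathbf e^\top]+\kappa^2I\big).
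\]

\emph{Bias.} The density $p$ vanishes at $\pm1$. Integrating by parts in $\vartheta_j$ therefore gives
\[
\E[\mathbf e\,\eta_j]+\sqrt{\sigma_j}\sum_i\E[\mathbf e\,s_i\,g_j(x_i)]-\sqrt{\sigma_j}\,Gg_j=0 ,
\]
that is, $\sqrt{\sigma_j}E_wg_j=\E[\mathbf e\,\eta_j]$. Hence
\[
\tr(E_wH^*)=\E\Big\langle\mathbf e,\sum_j\sqrt{\sigma_j}\,\eta_jz_j\Big\rangle\le\pi\sqrt R .
\]

\emph{Variance.} The sum $S=\sum_i\E\|w_i(x_i)\|^2$ equals $\E\ip{\mathbf e}{\sum_is_iw_i(x_i)}$. This is at most $\sqrt{RS/3}$, so $S\le R$.

\emph{Privacy.} Fix $z\in\R^M$ and put $h=2\|G\|\|z\|$. Condition on $f$ and on all records except the $i$th. Let $\mu(x,y)$ and $\bar\mu(x,y)$ be the means of $\ip{z}{\mathbf e}$ and $|\ip{z}{\mathbf e}|$ when the $i$th record is $(x,y)$. Apply privacy to the positive part, the negative part and the absolute value of $\ip{z}{\mathbf e}$, each of which lies in $[0,h]$. For $x,x'\in\mathcal X_i$ this gives
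\begin{align*}
|\mu(x,2)-\mu(x,-2)|&\le(e^\epsilon-1)\big(\bar\mu(x,2)+\bar\mu(x,-2)\big)+2\delta h,\\
\bar\mu(x,\pm2)&\le e^\epsilon\bar\mu(x',y')+\delta h .
\end{align*}
Now $\ip{z}{w_i(x)}$ is the mean of $(\mu(x,2)-\mu(x,-2))/4$ over $f$ and the other records. Averaging also over $(x',y')$, drawn as the $i$th record, we obtain
\[
|\ip{z}{w_i(x)}|\le3\epsilon\,\E|\ip{z}{\mathbf e}|+3\delta\|G\|\|z\|\le\epsilon\sqrt{z^\top\Gamma z}.
\]
So $(w,\Gamma)\in\mathcal K$, and the claim holds.

The operators $E_w$ form a convex set, and the nuclear norm is dual to the operator norm. By the claim and the separation theorem, some element of $\mathcal K$ has $\|E_w\|\le4\sqrt R$. It follows that $\|G\|\le4\sqrt R+\sqrt{nR}$, which also shows that $\Risk(\bP,G)>0$. Since $M\le n+1$ and $\delta\le\epsilon/n$, we get $M\kappa^2\lesssim R$. Taking $R=2\Risk(\bP,G)$ proves the first assertion.

For the second, use the weights $w_i(x_i)$ in \eqref{eq:rho}. Bounding the operator norm of the fluctuation by its Hilbert--Schmidt norm and using independence,
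\[
\E\Big\|G-\sum_iw_i(x_i)\otimes x_i\Big\|^2\le2\|E_w\|^2+2\sum_i\E\|w_i(x_i)\|^2 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Privacy is Theorem~\ref{thm:priv}. By orthogonality, $\|\hat t-Gf\|^2\le\|\hat t-G_0f\|^2+\|G-G_0\|^2$. If $G\ne G_0$, then $G_0$ has rank $n+1$, whereas $\sum_iw_i\otimes x_i$ has rank at most $n$. In that case
\[
\|G-G_0\|^2\le\sigma_{n+1}(G_0)^2\le\rho(x_{1:n},G_0).
\]
Projecting an estimator of $Gf$ onto the range of $G_0$ shows that $\Risk(\bP,G_0)\le\Risk(\bP,G)$. Now combine Theorems~\ref{thm:upper} and~\ref{thm:lower}. \qed

\subsection{Proof of Theorem~\ref{thm:public}}
Let $\Sigma=\E_Q[u\otimes u]$ and $\widehat\Sigma=G_u^*G_u$. Let $\lambda_u\in[0,1]$ be the least $\lambda$ such that $\Sigma\preceq2\widehat\Sigma+\lambda I$ and $\widehat\Sigma\preceq2\Sigma+\lambda I$.

The operator $(\Sigma+\lambda)^{-1/2}(\widehat\Sigma-\Sigma)(\Sigma+\lambda)^{-1/2}$ is a sum of independent centered terms of norm at most $1/(m\lambda)$. For any rank-one projection $\Pi$, its variance is dominated by $(\Sigma(\Sigma+\lambda)^{-1}+\Pi)/(m\lambda)$. This bound has norm at most $2/(m\lambda)$, and its ratio of trace to norm is at most $1+1/\lambda$. By the intrinsic-dimension Bernstein inequality \cite{Tropp,Minsker}, for $m\lambda\ge C$ the sum has norm above $1/2$ with probability at most $C(1+1/\lambda)e^{-cm\lambda}$. Otherwise $\lambda_u\le\lambda$. Hence $\E\lambda_u\lesssim\log(2m)/m$.

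An estimator for the loss $\iota_Q$ can be projected onto the compact convex set $\iota_Q(\Ball)$, so we may assume that it takes values in $\Ball$. Applying $G_u$ to it shows that
\[
\Risk(\bP,G_u)\le2\,\Risk(\bP,\iota_Q)+4\lambda_u .
\]
Since $\hat f\in\Ball$, we also have $\|\hat f-f\|^2_{L^2(Q)}\le2\|\hat t-G_uf\|^2+4\lambda_u$. Apply Theorem~\ref{thm:main} given the public sample, with $\hat t=0$ if $G_u=0$, and take expectations. \qed

\subsection{Proof of Theorem~\ref{thm:imposs}}
Put $\pi_0=\min\{1,1/(n\epsilon^2)\}$, $\eta=d/(n\epsilon\pi_0)$ and $p=1/(4\nu)$. The hypothesis gives $n\epsilon\pi_0=\min\{n\epsilon,1/\epsilon\}\ge d^4$. Hence $\eta\sqrt d<1$, $n\ge d^4$ and $p\le1/4$.

Let $\zeta$ be uniform on $\{\pm1\}^d$. Under $P_0$, let $X=\eta\zeta$ with probability $\pi_0$, and $X=0$ otherwise. The family is
\[
P_z=(1-p)P_0+p\,\mathrm{Dirac}(z),\qquad z\in\{\pm d^{-1/2}\}^d .
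\]

\emph{Part (i).} By symmetry and Khintchine's inequality, $\E[\sgn(\ip{z}{\zeta})\zeta]=\kappa_dz$ with $\kappa_d\ge1/\sqrt2$. The statistic
\[
\frac{\sum_{i:\,x_i\ne z}\sgn(\ip{z}{x_i})\,y_i+\mathrm{Laplace}(4/\epsilon)}{n(1-p)\pi_0\eta\kappa_d}
\]
is $\epsilon$-DP and unbiased for $f(z)$. Its variance is $\lesssim(n\pi_0+\epsilon^{-2})/(n\pi_0\eta)^2\lesssim d^{-2}$. Predict this value at $z$, and zero elsewhere. The risk is at most $Cp/d^2+\pi_0\eta^2$, and $\pi_0\eta^2=d^2r_0\le1/(d^2\nu)$.

\emph{Part (ii).} Let $R_0=\Risk(P_0,I_d)$, and take $w_i$ and $\Gamma$ from Theorem~\ref{thm:lower}. Taking a trace,
\begin{equation}\label{eq:cube}
d\big(1-\sqrt{CR_0}\big)\le\sum_i\E\ip{w_i(x_i)}{x_i}\le n\epsilon\,\E\sqrt{X^\top\Gamma X}\le n\epsilon\pi_0\eta\sqrt{CR_0}.
\end{equation}
This holds for any $\pi_0\le1$ and $\eta\le d^{-1/2}$. With our choice $n\epsilon\pi_0\eta=d$, it gives $R_0\ge1/(4C)$.

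Let $h$ be the output of a private learner, clipped to $[-1,1]$. First run the learner with both samples drawn from $P_0$, and write $\E_0$ for the expectation. With $z$ uniform, put $\bar f=d\,\E_z[z\,h(z)]$. The public sample can be simulated from $P_0$, so $\bar f$ is one of the estimators in the definition of $R_0$. There are therefore an $f$ and a response distribution with $\E_0\|\bar f-f\|^2\ge R_0/2$. The functions $\sqrt d\,z_j$ are orthonormal, so Bessel's inequality gives
\[
\E_z\E_0(h(z)-f(z))^2\ge\frac{R_0}{2d}.
\]

Samples from $P_z$ are obtained from these by replacing each record and each public covariate, independently with probability $p$, by one located at $z$. With probability at least $1/2$, no public covariate and at most $1/\epsilon$ records are replaced. This event is independent of the original draws. On it, group privacy makes the two outputs $(1,e/n)$-indistinguishable. The squared error is at most $4$, so
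\[
\E_{P_z}(h(z)-f(z))^2\ge\frac12\Big(\frac1e\,\E_0(h(z)-f(z))^2-\frac4n\Big).
\]
Average over $z$ and use $n\ge d^4$. For large $d$, the left side is at least $c/d$ for some $z$. Multiplying by the mass $p$ of that point proves (ii). \qed

\end{document}
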